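# On the Implicit Bias and Capacity of Dropout in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ReLU classifiers selected by the dropout objective when the dropout rate is fixed and neither the width nor the weights are constrained. The relevant quantity is the *dropout margin*: the exponent, per unit of width, of the probability that a random sub-network errs. We show that this margin alone controls capacity at every depth. For margin $\gamma$ in dimension $d$, the capacity is $\tilde\Theta(d/\gamma)$ with one hidden layer and, as $\gamma\to0$, $\gamma^{-\Theta(dL)}$ with $L\ge2$ hidden layers. Consequently, arbitrarily wide global optima, pruned at test time, learn any finite ReLU teacher under any input distribution.

## 1 Introduction

Dropout (Srivastava et al., 2014) is meant to let very large networks generalize. Mianjy, Arora and Vidal (2018) characterized its global optima in linear networks with one hidden layer. They related dropout to path regularization, suggested that it therefore controls capacity independently of network size, and asked for a theory of ReLU networks and of deeper networks.

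Later work has addressed this in part. Mianjy and Arora (2019) treat deep linear networks. The bounds of Wan et al. (2013), Gao and Zhou (2016) and Zhai and Wang (2018) cover deep nonlinear networks, but assume bounded weights, which dropout does not enforce (Helmbold and Long, 2017). Arora et al. (2021) dispense with weight norms for one hidden layer, under a condition on the input distribution. Mianjy and Arora (2020) work in the kernel regime. To our knowledge, the basic question has remained open: *does dropout alone, at a fixed rate, limit the capacity of an arbitrarily wide deep ReLU network, and if so, by how much?*

We consider the following problem. Let $\mathcal N_{L,r}$ be the set of networks with $L$ hidden layers of width $r$,
$$h_0=x\in\mathbb R^d,\qquad h_\ell=b_\ell\odot\sigma(W_\ell h_{\ell-1}+\beta_\ell),\qquad F_b(x)=a_0+\langle a,h_L\rangle .$$
Here $\sigma(t)=\max\{t,0\}$, and the mask $b$ has independent Bernoulli$(\theta)$ entries, with $0<\theta<1$. The usual factors $1/\theta$ are absorbed into the weights. On a sample $S=\{(x_j,y_j)\}_{j=1}^n$ with labels $\pm1$, dropout training is stochastic gradient descent on
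$$f(F)=\frac1n\sum_{j=1}^n\mathbb E_b\log\bigl(1+e^{-y_jF_b(x_j)}\bigr).\tag{1}$$
Put $\kappa=\log\frac1{1-\theta}$. The infimum of (1) need not be attained, so we call $F$ *optimal* if $f(F)\le\inf_{\mathcal N_{L,r}}f+e^{-\kappa r}$.

**Definition 1.1 (Dropout margin).** Let
$$m_F(x,y)=-\frac1r\log\mathbb P_b[yF_b(x)\le0],\qquad m_F(S)=\min_jm_F(x_j,y_j).$$
The *optimal exponent* of $S$ is $\Gamma_L(S)=\liminf_{r\to\infty}-\frac1r\log\inf_{\mathcal N_{L,r}}f$.

Every error costs at least $\log2$, so
$$m_F(S)\ge-\tfrac1r\log\bigl(2n\,f(F)\bigr).\tag{2}$$

Our contributions are as follows.

1. For one hidden layer, we characterize the implicit bias by an explicit max-margin problem that involves no norm. The resulting sample complexity is $\tilde O(d/\gamma)$ under every distribution.
2. At every depth, we give a generalization bound that depends only on the margin, the depth and the input dimension. If a finite ReLU network realizes the labels, optimal networks have a margin bounded below independently of their width and of the data.
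3. We prove nearly matching lower bounds on capacity. One hidden layer has capacity linear in $d$. Two hidden layers already fit arbitrary labels on $e^{d/20}$ random points with constant margin.

Section 2 treats one hidden layer and Section 3 treats deep networks. Section 4 determines the capacity, and Section 5 extends the learning guarantee to the squared loss. Proofs are in the appendices.

### 1.1 Notation

The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. Throughout, $n\ge2$ and $0<\gamma\le\min\{\kappa,1/2\}$. In statistical statements, $S$ is drawn i.i.d. from an arbitrary distribution, and $\operatorname{err}(G)$ is the test error of the classifier $G$. We write $\hat e_\gamma(F)$ for the fraction of the sample with $m_F(x_j,y_j)<\gamma$. A *unit* is a function $g(x)=\pm\sigma(\langle w,x\rangle+\beta)$. In constructions, unused units have zero weights.

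## 2 Single hidden-layer ReLU networks

Here $F_b=a_0+\sum_ib_ig_i$ for units $g_1,\dots,g_r$, whose empirical distribution we denote by $\mu_F$. Define
$$\psi(z)=-\log(1-\theta+\theta e^{-z}).$$
This function arises when the exponential loss is averaged over masks, as in van der Maaten et al. (2013). For a finitely supported distribution $\mu$ on units and $\bar a\in\mathbb R$, let
$$I_S(\mu,\bar a)=\min_j\ \sup_{t\ge0}\Bigl\{ty_j\bar a+\int\psi\bigl(ty_jg(x_j)\bigr)\,d\mu(g)\Bigr\}.$$

**Theorem 2.1.** Suppose $S$ contains both labels. Every $F\in\mathcal N_{1,r}$ satisfies $|m_F(S)-I_S(\mu_F,a_0/r)|\le C/\sqrt r$. If $F_r\in\mathcal N_{1,r}$ is optimal for each $r$, then
$$\lim_{r\to\infty}m_{F_r}(S)=\Gamma_1(S)=\sup_{\mu,\bar a}I_S(\mu,\bar a)\le\kappa .$$

Without dropout, wide networks maximize a margin normalized by a weight norm (Chizat and Bach, 2020). With dropout, the cap $\psi\le\kappa$ replaces the norm. No unit earns more than $\kappa$, however large its weights, so the evidence for a label must be spread over many units. This is the counterpart of the equalization found by Mianjy et al. (2018).

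The cap also suggests a test-time rule. It subsamples units, as Schapire et al. (1998) do in their analysis of voting.

> **Algorithm 1: Subsample and clip.** Input: $F\in\mathcal N_{1,r}$, $\gamma$, $k$.
>
> 1. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,r\}$.
> 2. Let $\chi(z)$ be $\theta z$ clipped to $[-2\kappa,2\kappa]$, and let $\Sigma_x(t)=\sum_{l=1}^k\bigl[ta_0/r+\chi(tg_{i_l}(x))\bigr]$.
> 3. Increase $t$ from $0$. Set $G(x)=1$ if $\Sigma_x$ reaches $k\gamma/4$ before $-k\gamma/4$, and $G(x)=-1$ otherwise.

**Theorem 2.2.** Fix $\gamma$ and let $k=\lceil C\gamma^{-1}\log(n/\gamma)\rceil$. With probability at least $1-\delta$, for all $r\ge C/\gamma$ and all $F\in\mathcal N_{1,r}$, the output of Algorithm 1 satisfies
$$\mathbb E_G\operatorname{err}(G)\le2\hat e_\gamma(F)+\frac Cn\Bigl(\frac d\gamma\log^2\frac n\gamma+\log\frac1\delta\Bigr).$$

**Corollary 2.3.** Let $F\in\mathcal N_{1,r}$ be optimal.

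(a) Suppose the labels are given by a union or an intersection of $s$ halfspaces, and $r\ge Cs\log(ns)$. Then $m_F(S)\ge c/s$, so the test error of Algorithm 1 is $\tilde O(sd/n)$.

(b) Suppose $yT(x)\ge1$ almost surely, where $T=a_0+\sum_ig_i$ and $\sum_i\sup|g_i|\le B$ on the support of $x$, with $B\ge1$. If $r\ge CB^2\log n$, then $m_F(S)\ge c/B^2$.

Part (b) covers targets of small path norm. Part (a) needs no gap between the classes, so it covers problems on which every network with margin one has arbitrarily large norm.

In practice one predicts with the weight-scaled network $\bar F=\mathbb E_bF_b$. The next result shows that this is consistent for inputs with a density, but that a distribution-free bound requires a different rule.

**Proposition 2.4.** (a) If $x$ has a density, then almost surely, as $n\to\infty$,
$$\sup\{\operatorname{err}(\operatorname{sign}\bar F):\ r\ge C/\gamma,\ F\in\mathcal N_{1,r},\ m_F(S)\ge\gamma\}\to0 .$$

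(b) Let $x$ be uniform on the unit sphere, $d\ge2$, and let $y$ be the sign of its first coordinate. For every $n$ there is almost surely a single hidden-layer network with $m_F(S)\ge\kappa/2$ and $\operatorname{err}(\operatorname{sign}\bar F)\ge0.49$.

## 3 Deep ReLU networks

A deep network is not a sum of independently masked terms, so a different argument is needed. Say that an affine function *crosses* a set if it takes both a positive and a negative value there. Given any number of affine functions, $\mathbb R^d$ can be partitioned into at most
$$N=(d/\epsilon)^{Cd}$$
convex cells, each crossed by at most an $\epsilon$-fraction of the functions (Lemma A.4). Such a partition is called an $\epsilon$-cutting. Fix one for each list of functions.

The key observation is that a network with positive margin can afford to lose the crossing units. Once they are dropped, the first layer is affine on each cell. The pre-activations of the second layer are then affine too, and the argument repeats.

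> **Algorithm 2: Drop the crossing units.** Input: $F\in\mathcal N_{L,r}$, $\epsilon$, a random mask $b$ (drawn once), and a point $x$.
>
> 1. Let $H_0$ be the identity map of $\mathbb R^d$.
> 2. For $\ell=1,\dots,L$:
>    - Let $\phi_1,\dots,\phi_r$ be the coordinates of the affine map $W_\ell H_{\ell-1}+\beta_\ell$. Let $P$ be the cell of their $\epsilon$-cutting that contains $x$.
>    - Obtain $\tilde b_\ell$ from $b_\ell$ by zeroing every entry $i$ such that $\phi_i$ crosses $P$.
>    - Let coordinate $i$ of $H_\ell$ be $\phi_i$ if $\tilde b_{\ell i}=1$ and $\phi_i\ge0$ on $P$, and zero otherwise.
> 3. Output $G_b(x)=a_0+\langle a,H_L(x)\rangle$, which equals $F_{\tilde b}(x)$.

**Theorem 3.1.** Let $0<\epsilon\le1/2$ and $F\in\mathcal N_{L,r}$. For every $b$, the function $G_b$ is affine on each cell of a partition into at most $N^L$ cells, each defined by at most $LN$ linear inequalities. For every $x$ and every $E\subseteq\mathbb R$,
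$$\mathbb P_b[G_b(x)\in E]\le e^{\kappa L\epsilon r}\,\mathbb P_b[F_b(x)\in E].$$

**Theorem 3.2.** Fix $L$ and $\gamma$, and let $\epsilon=\gamma/(2\kappa L)$. With probability at least $1-\delta$, for all widths $r$ and all $F\in\mathcal N_{L,r}$,
$$\mathbb E_b\operatorname{err}(\operatorname{sign}G_b)\le2\hat e_\gamma(F)+2e^{-\gamma r/2}+\frac{(dL/\gamma)^{CdL}\log n+4\log(1/\delta)}n .$$

It remains to show that minimizing (1) produces a margin.

**Theorem 3.3.** Suppose $yT(x)>0$ almost surely for a ReLU network $T$ with $L_0$ hidden layers and $s$ hidden units in total. Let $L\ge L_0+2$ and
$$\gamma_T=\frac{(\theta/2)^{2s+4}}{16(s+2)}.$$
There is $A=A(s,L,\theta)$ such that every optimal $F\in\mathcal N_{L,r}$ with $r\ge A\log n$ has $m_F(S)\ge\gamma_T/2$. Hence, with probability at least $1-\delta$, all these networks satisfy
$$\mathbb E_b\operatorname{err}(\operatorname{sign}G_b)\le\frac{A'\log n+4\log(1/\delta)}n,$$
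where $A'=A'(d,s,L,\theta)$ and $\epsilon=\gamma_T/(4\kappa L)$.

There is no upper limit on the width, and no assumption on the input distribution or on the teacher's weights or margin.

**Remark 3.4.** These bounds also constrain the unpruned network. If $m_F(x,-y)\ge\gamma$, then $G_b$ errs at $(x,y)$ with probability at least $1-e^{-\gamma r/2}$. So the test probability that $F$ supports the wrong label with margin $\gamma$ is at most the bound of Theorem 3.2 divided by $1-e^{-\gamma r/2}$.

## 4 Capacity of the dropout objective

Theorem 2.2 is linear in $d$, while Theorem 3.2 is exponential in $d$. We now show that this difference is real.

**Definition 4.1.** The capacity $\operatorname{cap}_L(d,\gamma)$ is the supremum of those $n$ for which some $n$ points in $\mathbb R^d$ have $\Gamma_L(S)\ge\gamma$ under every labeling.

**Theorem 4.2.** Let $x_1,\dots,x_n$ be unit vectors with $\langle x_i,x_j\rangle\le1-\Delta$ for $i\ne j$, where $0<\Delta\le1$. Then $\Gamma_L(S)\ge c\Delta^2$ for every labeling and every $L\ge2$.

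The bound involves neither $n$ nor $d$. The construction uses the fact that dropout noise is one-sided: it can silence a first-layer unit, but cannot make a silent one fire. A second-layer unit can therefore take the logical OR of exponentially many first-layer units without accumulating noise. A Gaussian change of measure lets the same first-layer units serve all training points.

**Theorem 4.3.**

(a) For $d\ge2$, $\quad d\lfloor\kappa/\gamma\rfloor\le\operatorname{cap}_1(d,\gamma)\le C(d/\gamma)\log^2(1/\gamma)$.

(b) For all $d$ and $L$, $\quad\operatorname{cap}_L(d,\gamma)\le(dL/\gamma)^{CdL}$.

(c) For $L\ge2$ and $\gamma\le c$, $\quad\operatorname{cap}_L(d,\gamma)\ge\lfloor e^{d/20}\rfloor$. Independent uniform points on the sphere witness this with probability at least $1-e^{-d/40}$.

(d) For $L\ge2$, $d\ge3$ and $\gamma\le\gamma_0(d,L,\theta)$,
$$\gamma^{-cdL}\le\operatorname{cap}_L(d,\gamma)\le\gamma^{-CdL}.$$

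By (c), a deep network attains constant margin on pure noise until the sample is exponentially large. So no bound in terms of the margin alone can avoid an exponential dependence on $d$, whatever test-time rule is used.

## 5 Dropout with the squared loss

Mianjy et al. (2018) use the squared loss. Keeping labels $\pm1$, let
$$f_2(F)=\frac1n\sum_j\mathbb E_b\bigl(y_j-F_b(x_j)\bigr)^2,$$
and define optimality as before. When both labels occur, the minimum is of order $1/r$, so (2) has no useful analogue. However, this cost comes from the last layer alone, and optimality still forces a margin.

**Theorem 5.1.** Suppose some $H\in\mathcal N_{L,r}$ has $m_H(S)\ge\gamma$. Then every $F\in\mathcal N_{L+2,r}$ that is optimal for $f_2$ satisfies
$$m_F(S)\ge\min\{\gamma,c\}-C\log(nr)/r .$$
In particular, Theorem 3.3 holds for $f_2$ when $L\ge L_0+4$, with $c\gamma_T$ in place of $\gamma_T$.

**Remark 5.2.** For one hidden layer, suppose $f_2(F)\le B/r$ with $B\ge1$, and let $0<\eta\le1$ and $r\ge CB/\eta$. Markov's inequality and inequality (4) in Appendix E give $\hat e_\gamma(F)\le\eta$ for $\gamma=c\eta/B$. With $\eta=\sqrt{Bd/n}$, Theorem 2.2 then gives test error $\tilde O(\sqrt{Bd/n})$.

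The closest earlier work is Arora et al. (2021), who bound Rademacher complexity in terms of the dropout regularizer. There are four differences.

(I) They treat one hidden layer, while we treat every depth.

(II) They require $\mathbb E\sigma(\langle v,x\rangle)^2\ge\beta\,\mathbb E\langle v,x\rangle^2$ for all $v$, or else symmetrize nonnegative data. We allow any distribution.

(III) Their function class is defined by population moments, while the margin is a function of the sample.

(IV) They bound the regression risk of the network with its output clipped, while we bound the classification error of a pruned network.

## 6 Discussion

Dropout does control the capacity of ReLU networks independently of their width, and it does so without controlling any weight norm. What it enforces is tolerance to the loss of a constant fraction of the units. This agrees with the observation of Morcos et al. (2018) that robustness to ablation predicts generalization. The dropout margin is similar in spirit to the all-layer margin of Wei and Ma (2020), whose bounds do involve weight norms. Bounding the error of a compressed network follows S. Arora et al. (2018).

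Three limitations remain. First, we describe optima of the objective and do not show that gradient descent reaches them. A constant margin corresponds to an exponentially small logistic loss, so it is a long-time phenomenon. Over bounded times, the dropout penalty at a fixed rate vanishes in wide two-layer networks (Chizat et al., 2025). Second, our distribution-free bounds on test error need a pruning step, and Proposition 2.4(b) shows that weight scaling cannot replace it. Third, Theorem 4.3 limits bounds based on the margin. It does not say that each deep optimum needs exponentially many examples.

## A Auxiliary Lemmas

The first lemma is Cramér's tilting argument, with an error term that is uniform in the weights.

**Lemma A.1.** Let $Z=z_0+\sum_ib_iz_i$, and let
$$\Psi(t)=-\log\mathbb Ee^{-tZ}=tz_0+\sum_i\psi(tz_i),\qquad K=\sup_{t\ge0}\Psi(t).$$
Then $K\le-\log\mathbb P[Z\le0]\le K+C(1+\sqrt K)$.

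We will also use that $\Psi$ is concave, with $\Psi(0)=0$ and $\Psi'(0)=\mathbb EZ$.

*Proof.* The first inequality is Markov's. For the second, assume $K<\infty$, which forces $\min_bZ\le0$.

Let $\omega(z)=\psi(z)-z\psi'(z)$. Since $\omega'(z)=-z\psi''(z)$, we have $\omega(z)>0$ for $z\ne0$. The limits of $\omega$ at $+\infty$ and $-\infty$ are $\kappa$ and $\log(1/\theta)$. The ratio $z^2|\psi''(z)|/\omega(z)$ tends to $2$ at $0$ and to $0$ at $\pm\infty$, so it is bounded by a constant $C_1$.

Define $\mathbb Q_t$ by $d\mathbb Q_t/d\mathbb P=e^{\Psi(t)-tZ}$, and let $D(t)=\sum_i\omega(tz_i)$. Under $\mathbb Q_t$, the variable $tZ$ has mean $t\Psi'(t)=\Psi(t)-D(t)$ and variance $-t^2\Psi''(t)\le C_1D(t)$. Put $D_0=(\sqrt K+2\sqrt{C_1})^2$, so that $D_0-2\sqrt{C_1D_0}\ge K$.

Suppose $D(t)=D_0$ for some $t>0$. By Chebyshev's inequality, the event $|tZ-\Psi(t)+D_0|\le2\sqrt{C_1D_0}$ has $\mathbb Q_t$-probability at least $3/4$. On this event $Z\le0$. Changing measure back gives
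$$\mathbb P[Z\le0]\ge\tfrac34e^{-D_0-2\sqrt{C_1D_0}}.$$
Otherwise $D(t)<D_0$ for all $t\ge0$. As $t\to\infty$, $D(t)\to-\log\mathbb P[Z=\min_b Z]$, so $\mathbb P[Z\le0]\ge e^{-D_0}$. ∎

**Lemma A.2.** Let $F\in\mathcal N_{L,r}$ and $A\ge1$. Suppose that for all $j$, $|F_b(x_j)|\le A$ under every mask and $\mathbb P[y_jF_b(x_j)<1]\le Ae^{-\gamma r}$. Then for every $L'\ge L$,
$$\inf_{\mathcal N_{L',r}}f\le A'r^{L'}e^{-\gamma r},\qquad A'=A'(A,L',\theta).$$

*Proof.* Append a layer of $r$ copies of $\sigma(F_b)$, with mask $b'$ and new output $2\sum_ib'_i\sigma(F_b)-1$. This preserves the inequality $y_jF_b(x_j)\ge1$ unless the whole layer is dropped, which has probability $e^{-\kappa r}$. It multiplies the bound on the output by at most $3r$. Do this $L'-L$ times, and then multiply the output by $\kappa r$. The claim follows from $\log(1+e^{-z})\le\min\{e^{-z},1+|z|\}$. ∎

**Lemma A.3.** Let $\mathcal G$ be a class of classifiers that realizes at most $\Pi(n)$ labelings of any $n$ points. Suppose each network $F$ in a family is assigned a random $G\in\mathcal G$ such that $\mathbb P[G(x)\ne y]\le\rho_F$ whenever $m_F(x,y)\ge\gamma$.

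(a) With probability at least $1-\delta$, every $F$ in the family satisfies
$$\mathbb E_G\operatorname{err}(G)\le2\hat e_\gamma(F)+2\rho_F+\frac4n\log\frac{4\Pi(2n)}\delta .$$

(b) Suppose the family contains all sufficiently wide networks of depth $L$, with $\rho_F\le1/4$. If $n$ points have $\Gamma_L(S)>\gamma$ under every labeling, then $n\le8\log\Pi(n)$.

*Proof.* (a) Let $\zeta=\frac1n\log(4\Pi(2n)/\delta)$, and let $\widehat{\operatorname{err}}$ denote training error. Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993) states that, with probability at least $1-\delta$, every $G\in\mathcal G$ has
$$\operatorname{err}(G)\le\widehat{\operatorname{err}}(G)+2\sqrt{\zeta\operatorname{err}(G)}.$$
Hence $\operatorname{err}(G)\le2\widehat{\operatorname{err}}(G)+4\zeta$. Now average over $G$.

(b) By (2), each labeling has margin at least $\gamma$ in some arbitrarily wide network. It is therefore within Hamming distance $n/4$ of a labeling realized by $\mathcal G$. A Hamming ball of that radius has at most $2^ne^{-n/8}$ elements. ∎

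Cuttings are classical (Clarkson, 1987; Chazelle and Friedman, 1990). We give a proof along the lines of Meiser (1993), because we need the dependence on $d$.

**Lemma A.4.** For any $r$ affine functions on $\mathbb R^d$ and $0<\epsilon\le1/2$, there is a partition of $\mathbb R^d$ into at most $N=(d/\epsilon)^{Cd}$ cells. Each cell is an intersection of at most $N$ open or closed halfspaces and is crossed by at most $\epsilon r$ of the functions.

*Proof.* Regard the functions as linear forms in $\bar x=(x,1)\in\mathbb R^D$, where $D=d+1$. For $p,q\in\mathbb R^D$, consider the range $\{\phi:\phi(p)>0>\phi(q)\}$. These ranges are intersections of two halfspaces, so their VC dimension is $v=O(D)$.

By Haussler and Welzl (1987), some set of $O((v/\eta)\log(v/\eta))$ of the forms meets every range that contains more than $\eta r$ of them. Take $\eta=\epsilon/D^2$, add the $D$ coordinate forms, and call the resulting ordered set $R$. Then $|R|\le(d/\epsilon)^C$.

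Given $x$ and $\phi\in R$, let $\tau_\phi=1$ if $\phi(\bar x)\ge0$ and $\tau_\phi=-1$ otherwise. Set
$$z_0=\bar x,\qquad\mathcal C_0=\{z:\tau_\phi\phi(z)\ge0\text{ for all }\phi\in R\}.$$
While $\mathcal C_i\ne\{0\}$, choose a nonzero $v_i\in\mathcal C_i$ that depends only on $\mathcal C_i$. Among the $\phi\in R$ with $\phi(v_i)\ne0$, let $\phi_i$ be the first to minimize $\phi(z_i)/\phi(v_i)$, and let $t_i\ge0$ be the minimum. Then
$$z_{i+1}:=z_i-t_iv_i\in\mathcal C_{i+1}:=\mathcal C_i\cap\ker\phi_i .$$
The dimension of $\mathcal C_i$ decreases at each step. So the process stops within $D$ steps, with $\bar x=\sum_it_iv_i$.

A cell is the set of all $x$ with a given record $(\tau,\phi_0,\phi_1,\dots)$. By Sauer's lemma there are at most $(|R|+1)^D$ choices of $\tau$, so there are at most $(|R|+1)^{2D}$ cells. Given the earlier part of the record, $z_i$ is linear in $\bar x$. Hence a cell is defined by at most $(D+1)|R|$ linear inequalities.

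The vectors $v_i$ are constant on a cell. A form that crosses the cell therefore satisfies $\phi(v_i)>0>\phi(v_j)$ for some $i,j$. No member of $R$ does so, since $v_i,v_j\in\mathcal C_0$. Each of the at most $D^2$ pairs thus accounts for at most $\eta r$ forms. ∎

## B Proofs of Theorems in Section 2

**Proof of Theorem 2.1.** Let $I^*=\sup I_S$. For any $\bar a$, some $j$ has $y_j\bar a\le0$. Since $\psi\le\kappa$, this gives $I^*\le\kappa$.

Apply Lemma A.1 to $Z=y_jF_b(x_j)$, and write $K_j$ for the corresponding $K$. Then $I_S(\mu_F,a_0/r)=\min_jK_j/r\le\kappa$, and the first assertion follows. Together with (2), it gives $\Gamma_1(S)\le I^*$.

For the converse we may assume $I^*>0$. Take $I_S(\mu,\bar a)>\gamma'>0$, with witnesses $t_j>0$ for the suprema. Rescale $\bar a$ and the units so that every $t_j\le1$. Use $\lfloor r\mu(g)\rfloor$ copies of each unit $g$, and set $a_0=r\bar a$. For $0<t\le1$ we have $\log(1+e^{-z})\le e^{-tz}/t$. So the loss at $x_j$ is at most $t_j^{-1}e^{-\gamma'r+O(1)}$, and $\Gamma_1(S)\ge I^*$.

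Since $I^*\le\kappa$, optimal networks have $f(F_r)\le e^{-I^*r+o(r)}$. By (2) and the first assertion, $m_{F_r}(S)\to I^*$. ∎

**Lemma B.1.** If $r\ge C/\gamma$ and $m_F(x,y)\ge\gamma$, then Algorithm 1 has $\mathbb P[G(x)\ne y]\le6ke^{-ck\gamma}$. For fixed $k$ and $\gamma$, its possible outputs form a class with $\log\Pi(n)\le Ckd\log(ekn/d)$ for $n\ge d$.

*Proof.* The ratio $(\chi-\psi)/\chi^2$ is positive and continuous away from $0$. It has positive limits at $0$ and $+\infty$, and it diverges at $-\infty$. So $\chi-\psi\ge\alpha\chi^2$ for some $\alpha=\alpha(\theta)\in(0,1/(2\kappa)]$. Since $|\alpha\chi|\le1$,
$$e^{-\alpha\chi}\le1-\alpha\chi+\alpha^2\chi^2\le1-\alpha\psi .$$
Let $\Psi$ be as in Lemma A.1 for $Z=yF_b(x)$. The summands $X_l(t)=tya_0/r+\chi(tyg_{i_l}(x))$ of $y\Sigma_x(t)$ are independent and satisfy
$$\mathbb Ee^{-\alpha X_l(t)}\le e^{-\alpha\Psi(t)/r}.\tag{3}$$

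Since $\gamma r\ge C$, Lemma A.1 gives a $t_*$ with $\Psi(t_*)\ge\gamma r/2$. By concavity, $\Psi\ge0$ on $[0,t_*]$. On this interval, therefore, $tya_0/r\ge-\kappa$ and $X_l(t)\ge-3\kappa$. Put $u=k\gamma/4$. By (3),
$$\mathbb P[y\Sigma_x(t_*)\le u]\le e^{-\alpha u}.$$

The function $\Sigma_x$ is piecewise linear, with breakpoints $t_l=2\kappa/(\theta|g_{i_l}(x)|)$. Condition on $i_l$, and suppose $t_l\le t_*$. Applying (3) to the other $k-1$ summands gives
$$\mathbb P[y\Sigma_x(t_l)\le-u\mid i_l]\le e^{-\alpha(u-3\kappa)}\le5e^{-\alpha u}.$$
Outside these $k+1$ events, $y\Sigma_x$ stays above $-u$ on $[0,t_*]$ and ends above $u$. Then $G(x)=y$.

To count labelings, fix the signs of the $k$ sampled units. The remaining parameters are their weights $w_l\in\mathbb R^{d+1}$ and $a'=ka_0/r$, for a total of $p=k(d+1)+1$. Given $n$ points, fix the signs of $a'$, of all $\langle w_l,\bar x_j\rangle$, and of all $\langle w_l-w_{l'},\bar x_j\rangle$. This fixes the order of the finite breakpoints and makes each $(\Sigma_{x_j}(t_l)\pm u)/t_l$ linear in the parameters. The signs of these quantities, together with the sign of the final slope $a'$, determine $G(x_j)$.

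Each of the two stages involves at most $M=3nk^2\ge p$ linear forms. Such forms have at most $(2eM/p)^p$ sign patterns. So $\Pi(n)\le2^k(2eM/p)^{2p}$. ∎

**Proof of Theorem 2.2.** The claim is trivial if $n<d$. Otherwise, our choice of $k$ makes $6ke^{-ck\gamma}\le1/n$. Apply Lemmas B.1 and A.3(a). ∎

**Proof of Corollary 2.3.** (a) By negating the labels, it suffices to treat unions. On a finite sample we may take the halfspaces to be open, say $\{\phi_i>0\}$. Use $\lfloor r/s\rfloor$ copies of each $M\sigma(\phi_i)$, with $M$ large, and set $a_0=-\kappa r$.

At negative points the output is always $-\kappa r$. At positive points it is at least $\kappa r$, except with probability $e^{-\kappa\lfloor r/s\rfloor}$, and it is never below $-\kappa r$. So $\inf f\le Cre^{-\kappa r/s}$, and (2) gives the claim.

(b) We may assume $\sum_i\sup|g_i|>0$, since otherwise the labels are constant and $\inf f=0$. Draw $r$ units independently, choosing $g_i/p_i$ with probability $p_i\propto\sup|g_i|$. Each drawn unit $\tilde g$ is bounded by $B$ and has mean $T-a_0$. Let
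$$F_b=t\Bigl(\theta ra_0+\sum_{i=1}^rb_i\tilde g_i\Bigr),\qquad t=\theta/B^2 .$$
Averaging over units and masks, Hoeffding's lemma gives $\mathbb Ee^{-yF_b(x)}\le e^{r(-t\theta+t^2B^2/2)}$. So $\inf f\le e^{-\theta^2r/(2B^2)}$, and (2) applies. ∎

**Proof of Proposition 2.4.** (a) Take a $\gamma/(2\kappa)$-cutting of the pre-activations. For a cell $P$ and a label $y$, delete the units that cross $P$ and whose output weight has sign $y$. Let $\bar F_{P,y}$ be the mean output of the remaining network. Then $y\bar F_{P,y}\le y\bar F$, and $y\bar F_{P,y}$ is concave on $P$.

The deletion amounts to conditioning on an event of probability at least $e^{-\gamma r/2}$. So at a training point in $P$ with label $y$, the remaining network errs with probability at most $e^{-\gamma r/2}$. Lemma A.1 gives $K>0$, hence $\Psi'(0)>0$, which says that $y\bar F_{P,y}>0$ at that point. By concavity, $y\bar F>0$ on the convex hull $H_{P,y}$ of these training points.

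The sets $H_{P,y}\times\{y\}$ are disjoint, number at most $2N$, and have total empirical mass one. For a distribution with a density, empirical measures converge almost surely and uniformly over convex sets (Ranga Rao, 1962). Applying this to each class shows that the total true mass of these sets tends to one, uniformly in $F$.

(b) Take $a_0=-1$ and $\lceil r/2\rceil$ copies of a large multiple of $\sigma$ applied to the first coordinate. This gives margin at least $\kappa/2$. Choose a compact subset of the sphere that has measure at least $0.99$ and avoids the sample. Cover it by finitely many open caps that also avoid the sample. For $r$ large, add one unit with a very negative output weight for each cap. The margin is unchanged, and $\bar F<0$ on the compact set. ∎

## C Proofs of Theorems in Section 3

**Proof of Theorem 3.1.** Fix $b$. The cells chosen in the first $\ell$ rounds determine $H_\ell$, and hence the next cutting. So there are at most $N^L$ sequences of cells. The inputs that follow a given sequence form an intersection of $L$ cells, and $G_b$ is affine there.

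Now fix $x$. A function that does not cross $P$ is either nonnegative or nonpositive throughout $P$. So $H_\ell(x)=\tilde b_\ell\odot\sigma(W_\ell H_{\ell-1}(x)+\beta_\ell)$, and $G_b(x)=F_{\tilde b}(x)$.

The set of entries zeroed in round $\ell$ has size at most $\epsilon r$. It is determined by $\tilde b_1,\dots,\tilde b_{\ell-1}$, which are independent of $b_\ell$. Hence for every $\omega\in\{0,1\}^r$,
$$\mathbb P[\tilde b_\ell=\omega\mid\tilde b_1,\dots,\tilde b_{\ell-1}]\le(1-\theta)^{-\epsilon r}\,\mathbb P[b_\ell=\omega].$$
Multiply over the layers, and sum over the masks whose output lies in $E$. ∎

**Proof of Theorem 3.2.** If $m_F(x,y)\ge\gamma$, Theorem 3.1 gives $\mathbb P[yG_b(x)\le0]\le e^{-\gamma r/2}$. The set $\{G_b>0\}$ is a union of at most $N^L$ intersections of at most $LN+1$ halfspaces. Halfspaces realize at most $(n+1)^{d+1}$ labelings of $n$ points. So
$$\log\Pi(n)\le V\log(n+1),\qquad V=(d+1)N^L(LN+1)\le(dL/\gamma)^{CdL}.$$
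Apply Lemma A.3(a). ∎

**Proof of Theorem 3.3.** We use the debiasing identity of Manita et al. (2022). Like Yao (2026), we apply it to a module whose output is bounded under every mask.

Choose $M$ with $M|T(x_j)|\ge1$ for all $j$, and let $U=\sigma(1-\sigma(MT))$. This module has $s'=s+2$ units in $L_0+2$ layers. Write $U_\omega$ for the masked output of its last unit under $\omega\in\{0,1\}^{s'}$. Then $U_\omega\in[0,1]$ for every $\omega$, and $U_{\mathbf 1}(x_j)=\mathbb 1[y_j=-1]$.

For any function $\phi$ on $\{0,1\}$ and a Bernoulli$(\theta)$ variable $b$, we have $\phi(1)=\theta^{-1}\mathbb E\phi(b)+(1-\theta^{-1})\phi(0)$. Applying this in each coordinate gives
$$U_{\mathbf 1}=\sum_\omega w_\omega\,\mathbb E_bU_{\omega\odot b},\qquad w_\omega=\theta^{-|\omega|}(1-\theta^{-1})^{s'-|\omega|}.$$
Moreover, $\Lambda:=\sum_\omega|w_\omega|\le(2/\theta)^{s'}$.

For each $\omega$, take $N_\omega=\lfloor r|w_\omega|/(s'\Lambda)\rfloor$ disjoint copies of the module with the units outside $\omega$ removed. Give each copy the output weight $w_\omega/N_\omega$. All the copies fit in width $r$, and their weighted sum $X$ has mean $U_{\mathbf 1}$.

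For $r\ge r_0(s,\theta)$ we have $\sum_\omega w_\omega^2/N_\omega\le2s'\Lambda^2/r$. Hoeffding's inequality gives
$$\mathbb P\bigl[|X-U_{\mathbf 1}|>\tfrac14\bigr]\le2e^{-r/(16s'\Lambda^2)}\le2e^{-\gamma_Tr}.$$
So the network $2-4X$ satisfies Lemma A.2 with the constant $2+4\Lambda$, which does not depend on the sample. Hence $\inf f\le A''r^Le^{-\gamma_Tr}$ with $A''=A''(s,L,\theta)$.

For $r\ge A\log n$, inequality (2) now gives $m_F(S)\ge\gamma_T/2$ for every optimal $F$, and also $e^{-\gamma_Tr/4}\le1/n$. Theorem 3.2 completes the proof. ∎

## D Proofs of Theorems in Section 4

**Lemma D.1.** Let $z_1,\dots,z_n\in\mathbb R^p$ be unit vectors with pairwise inner products at most $1-\Delta$, where $0<\Delta\le1$, and let the labels be arbitrary. There is an $A$, independent of $r$, such that for all large $r$ some $F\in\mathcal N_{2,r}$ satisfies $|F_b|\le A$ everywhere and
$$\mathbb P[y_jF_b(z)<1]\le Ae^{-c\Delta^2r}\quad\text{whenever }\|z-z_j\|\le\Delta/8 .$$

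*Proof.* Let $\eta=\Delta/200$ and $\xi\sim N(0,I_p)$, and let $\Phi$ be the standard normal distribution function. Choose a measurable map $Q:\mathbb R^p\to\mathbb R^p$ with finite range such that the event
$$\mathcal A=\{\|Q(\xi+z_i)-\xi-z_i\|\le\eta\text{ for all }i\}$$
has probability at least $1-\eta$. Let $\pi$ be the law of $Q(\xi)$, and let $\nu$ be the law of the finite set
$$\mathcal V(\xi)=\{Q(\xi+z_i):y_i=1\}.$$
Shifted Gaussian measures are equivalent, so $\mathcal V(\xi)$ lies in the support of $\pi$ almost surely.

*The network.* The first layer has $\lfloor r\pi(v)\rfloor$ copies of $\sigma(\langle v,z\rangle)$ for each $v$. For each set $\mathcal V$, the second layer has $\lfloor r\nu(\mathcal V)\rfloor$ copies of
$$h(\mathcal V)=\sigma\Bigl(1-\eta^{-1}\sum\bigl(\text{masked first-layer outputs with weight vector in }\mathcal V\bigr)\Bigr)\in[0,1].$$
Let $\bar h=\mathbb E_\xi h(\mathcal V(\xi))$. This is a function of $z$ and of the first-layer mask.

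Suppose $\|z-z_j\|\le\Delta/8$, and put $\hat z=z/\|z\|$. Then $\|z\|\ge1/2$ and $\|\hat z-z_j\|\le\Delta/4$.

*Case $y_j=-1$.* Every $i$ with $y_i=1$ has $\langle z_i,\hat z\rangle\le1-3\Delta/4$. If $\mathcal A$ holds and $\langle\xi,\hat z\rangle\le-1+3\Delta/4-\eta$, then all units with weight vector in $\mathcal V(\xi)$ are silent, so $h(\mathcal V(\xi))=1$. Under every mask, therefore,
$$\bar h\ge\Phi(-1+3\Delta/4)-2\eta .$$

*Case $y_j=1$.* Let $E$ be the set of $v$ in the support of $\pi$ whose copies are all dropped. If $\mathcal A$ holds and $\langle\xi,\hat z\rangle\ge-1+\Delta/4+3\eta$, then $\langle Q(\xi+z_j),z\rangle\ge\eta$. In that case $h(\mathcal V(\xi))=0$ unless $Q(\xi+z_j)\in E$. By Cauchy–Schwarz,
$$\mathbb P_\xi[Q(\xi+z_j)\in E]=\mathbb E_\xi\bigl[e^{\langle\xi,z_j\rangle-1/2}\,\mathbb 1\{Q(\xi)\in E\}\bigr]\le\sqrt{e\,\pi(E)}.$$
A fixed set $E_0$ is contained in $E$ with probability at most $e^{-\kappa(r\pi(E_0)-|E_0|)}$. The number of such sets does not depend on $r$. So $\pi(E)\le\eta^2/e$, except with probability $O(e^{-\kappa\eta^2r/e})$, and then
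$$\bar h\le\Phi(-1+\Delta/4)+5\eta .$$

*The output.* We have $\Phi'\ge0.24$ on $[-1,0]$. So the two values of $\Phi$ above differ by at least $0.12\Delta=24\eta$. Let $\tau$ be their midpoint.

Let $\hat h$ be the sum of the masked second-layer outputs, divided by $\theta r$. For large $r$, its mean given the first-layer mask is within $\eta$ of $\bar h$. By Hoeffding's inequality, $\hat h$ is within $\eta$ of that mean, except with probability $2e^{-2\theta^2\eta^2r}$. Thus $F_b=(\tau-\hat h)/\eta$ has the required properties. ∎

**Proof of Theorem 4.2.** Combine Lemmas D.1 and A.2. ∎

**Proof of Theorem 4.3.** (a) For the upper bound, apply Lemmas B.1 and A.3(b) at margin $\gamma/2$, with $k=\lceil C\gamma^{-1}\log(1/\gamma)\rceil$. For $n\ge d$ they give $n/d\le Ck\log(ekn/d)$. Hence $n\le Cdk\log(2k)$.

For the lower bound, let $s=\lfloor\kappa/\gamma\rfloor$. Take $s$ disjoint small closed caps on the sphere, and place $d$ affinely independent points on the rim of each. A small perturbation of a cap's hyperplane cuts off any chosen subset of its $d$ points and no other point. So every labeling is given by a union of $s$ halfspaces. The proof of Corollary 2.3(a) gives $\Gamma_1(S)\ge\kappa/s\ge\gamma$.

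(b) Apply Lemma A.3(b) to the class in the proof of Theorem 3.2, at margin $\gamma/2$. This gives $n\le8V\log(n+1)\le8V\sqrt n$, so $n\le64V^2$.

(c) Two independent uniform points have inner product above $1/2$ with probability at most $e^{-d/8}$. For $n\le e^{d/20}$, all pairs have inner product at most $1/2$, except with probability $e^{-d/40}$. Apply Theorem 4.2 with $\Delta=1/2$.

(d) The upper bound follows from (b). For the lower bound, the early layers extract digits of the input, and the last two layers apply Lemma D.1 to the digits.

*The points.* Let $q=\lfloor L/2\rfloor$ and $p=dq\ge3$, and let $B$ be a large integer. As in Behrend (1946), the pigeonhole principle gives at least $(B^p-1)/(pB^2)$ nonzero vectors $v\in\{0,\dots,B-1\}^p$ with a common norm $\rho\ge1$. The unit vectors $v/\rho$ have pairwise inner products at most $1-\Delta$, where $\Delta=1/(2pB^2)$.

Encode $v$ as a point of $\mathbb R^d$ by reading each block of $q$ entries as an integer in base $B$. For one coordinate, with digits $v_1,\dots,v_q$, put
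$$t_i=\sum_{i'\ge i}v_{i'}B^{q-i'},\qquad t_{q+1}=0.$$
The coordinate equals $t_1$, and $v_i=(t_i-t_{i+1})/B^{q-i}$.

*Removing one digit.* A *bundle* consists of $K=\lfloor r/(p(B+1))\rfloor$ *wires*. Each wire has a value that is linear in the preceding layer. Before stage $i$, a wire has value $t_i$ if it is *live* and $0$ otherwise. Initially all wires are live. Stage $i$ takes two layers. With $P=B^{q-i}$, they are as follows.

- In the first layer, a wire with value $t$ has a *carry* unit $\sigma(t)$. For each $w\in\{0,\dots,B-1\}$ it also has a *$w$-guard* $\sigma(t-(w+1)P+1)$.
- In the second layer, for each $w$, the wire has the unit
$$\sigma\bigl(\text{its masked carry}-wP-B^q\cdot(\text{sum of all masked $w$-guards in the bundle})\bigr).$$
Its new value is the sum of these $B$ masked outputs.

Declare that a live wire stays live if its carry and its second-layer unit with $w=v_i$ are both kept. Say that the stage *fails* if, for some $w$, no wire that is live before the stage keeps its $w$-guard.

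Suppose no stage has failed. Units with $w>v_i$ vanish, because $t_i<wP$. Units with $w<v_i$ vanish, because some kept $w$-guard has value at least $1$. All $v_i$-guards vanish. So the new value is $t_{i+1}$ on live wires and $0$ on the others, as required.

*Estimating the digits.* For each coordinate and each $i\le q$, use one bundle. It runs $i-1$ stages and then passes each wire through $2(q-i)$ single units $\sigma(t)$, where a wire stays live if these units are kept. The $p$ bundles fit in $2q-2$ layers of width $r$.

Each wire is live at the end with probability $\theta^{2q-2}$, independently of the others. Some stage fails with probability at most $pqB\exp(-\theta^{2q}K)$.

Let $\hat t_i$ be the sum of the final values in the corresponding bundle, divided by $K\theta^{2q-2}$. Put $\zeta=\Delta/(16B\sqrt p)$. By Hoeffding's inequality, all bundles satisfy $|\hat t_i-t_i|\le\zeta t_i$, outside a further event of probability $2p\exp(-2\zeta^2\theta^{4q}K)$. Set $\hat t_{q+1}=0$ and $\hat v_i=(\hat t_i-\hat t_{i+1})/B^{q-i}$. Since $t_i<B^{q-i+1}$,
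$$\|\hat v/\rho-v/\rho\|\le2\zeta B\sqrt p=\Delta/8 .$$

*Conclusion.* The vector $\hat v/\rho$ is linear in the last layer constructed so far (the input, if $q=1$). Feed it to the network of Lemma D.1. The total depth is $2q\le L$. By Lemma A.2, every labeling has
$$\Gamma_L(S)\ge c\,\theta^{4q}p^{-4}B^{-7}.$$
Take $B=\lfloor\gamma^{-1/8}\rfloor$. For $\gamma\le\gamma_0(d,L,\theta)$, the right side is at least $\gamma$, and the number of points is at least $B^{p-2}/(2p)\ge B^{p/4}$. Since $p\ge dL/3$, this is at least $\gamma^{-cdL}$. ∎

## E Proofs of Theorems in Section 5

Condition on all masks except the last, so that $F_b(x)=a_0+\sum_ib_ig_i$ for fixed numbers $g_i$. The conditional squared loss is
$$J=\Bigl(y-a_0-\theta\sum_ig_i\Bigr)^2+\theta(1-\theta)\sum_ig_i^2 .$$
If $J\le1/4$, the conditional mean of $yF_b(x)$ is at least $1/2$. Hoeffding's inequality then gives
$$\mathbb P[yF_b(x)\le0\mid\text{earlier masks}]\le e^{-\theta(1-\theta)/(2J)}.\tag{4}$$

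**Proof of Theorem 5.1.** If only one label occurs, then $\inf f_2=0$ and Markov's inequality suffices. Otherwise, let $\pi_+$ and $\pi_-$ be the label frequencies. By symmetry, assume $\pi_+\le\pi_-$. Put $\lambda=(1-\theta)/\theta$.

*A lower bound for every network.* Let $r_y$ be the number of output weights with sign $y$, and let $u=\theta y\sum_ig_i$. If $u>0$, Cauchy–Schwarz gives $\theta(1-\theta)\sum_ig_i^2\ge\lambda u^2/r_y$. This is the equalization inequality of Mianjy et al. (2018). Minimizing over $u$ gives
$$J\ge J_y:=\frac{\lambda}{r_y+\lambda}(1-ya_0)_+^2 ,$$
which also holds when $u\le0$. We have $(1-a_0)_++(1+a_0)_+\ge2$ and $r_++r_-\le r$. A second application of Cauchy–Schwarz therefore gives
$$\sum_y\pi_yJ_y\ge J_*:=\frac{4\lambda}{(r+\lambda)/\pi_++\lambda/\pi_-}.$$
Note that $J_*\le4\lambda\pi_+/r$.

*A network that nearly attains it.* Choose $M$ such that $M|H_b(x_j)|\ge1$ whenever $H_b(x_j)\ne0$. Append to $H$ a layer of $r$ copies of $\sigma(-MH_b)$. Then append a layer of $r$ copies of $\sigma(1-v)$, where $v$ is the sum of the masked outputs of the previous layer.

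The last units lie in $[0,1]$. At $x_j$ they all equal $\mathbb 1[y_j=1]$, except with probability $e^{-\gamma r}+e^{-\kappa r}$. Give each of them the output weight $(1-a_0)/(\theta(r+\lambda))$, where $a_0\in[-1,1]$ minimizes
$$\pi_+\frac\lambda{r+\lambda}(1-a_0)^2+\pi_-(1+a_0)^2 .$$
This expression is the loss when the last units are correct, and its minimum is $J_*$. The output is bounded by $1+2/\theta$. So every optimal $F$ satisfies $f_2(F)\le J_*+\varepsilon$, with $\varepsilon=Ce^{-\gamma r}$.

*The margin of an optimal network.* If $n\varepsilon>1/r$ or $r<4(4\lambda+2)$, the claimed bound is nonpositive for a suitable $C$. Otherwise, write $J^{(j)}$ for the conditional loss at $x_j$. Then
$$f_2(F)=\sum_y\pi_yJ_y+\frac1n\sum_j\mathbb E\bigl(J^{(j)}-J_{y_j}\bigr).$$
Every term is nonnegative, and the first sum is at least $J_*$. Hence
$$\mathbb E\bigl(J^{(j)}-J_{y_j}\bigr)\le n\varepsilon,\qquad J_y\le\frac{J_*+\varepsilon}{\pi_y}\le\frac{4\lambda+1}r .$$
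By Markov's inequality, $J^{(j)}\le(4\lambda+2)/r$ except with probability $nr\varepsilon$. Inequality (4) now gives
$$\mathbb P[y_jF_b(x_j)\le0]\le nr\varepsilon+e^{-cr},$$
which is the first claim.

For the second claim, take $H$ to be any network of depth $L-2$ that is optimal for (1). Theorem 3.3 gives its margin. Apply the first claim and then Theorem 3.2. ∎
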